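\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\bsh}{\boldsymbol{h}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsH}{\boldsymbol{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\erfc}{erfc}

\title{A martingale proof of the central limit theorem\\ for weak detection in the spiked Wigner model}
\author{Claude}
\date{Autonomous unpublished manuscript}

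\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chung and Lee that the linear spectral statistics of a subcritical rank-one spiked Wigner matrix have a Gaussian limit that does not depend on the direction of the spike. We reveal the noise one row at a time and move the spectral parameter by a fixed amount at each step. The resolvent and the log-determinant then become martingales, up to deterministic terms and small errors. The proof assumes neither a local law nor a central limit theorem for the unspiked matrix. Its only input from random matrix theory is the classical bound on the norm of a Wigner matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in statistics is whether a large data matrix contains a signal or consists of noise alone. For symmetric data, the standard setting for this question is the spiked Wigner model
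\begin{equation}\label{eq:model}
M=\sqrt{\lambda}\,\bsx\bsx^T+H,
\end{equation}
with a unit vector $\bsx\in\R^N$, an $N\times N$ Wigner matrix $H$, and a signal-to-noise ratio (SNR) $\lambda$.

The largest eigenvalue of $M$ undergoes the transition discovered by Baik, Ben Arous, and P\'ech\'e \cite{BBP}: it separates from $[-2,2]$ only if $\lambda>1$ (see \cite{BGN}). For $\lambda<1$ and Gaussian noise, Montanari, Reichman, and Zeitouni \cite{MRZ} showed that the error of a spectral test cannot tend to zero. One may still ask for weak detection, that is, for a test that beats guessing. El Alaoui, Krzakala, and Jordan \cite{EKJ} found the optimal error for Gaussian noise and spikes with bounded i.i.d.\ coordinates.

Chung and Lee \cite{CL} constructed a test that needs no information about $\bsx$. It is based on a linear spectral statistic (LSS) $\sum_i f(\mu_i)$, where $\mu_1,\dots,\mu_N$ are the eigenvalues of $M$. Their main theorem is a central limit theorem (CLT) for this statistic, valid for every spike and every analytic $f$.

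Their proof rotates $\bsx$ to the constant vector, for which Baik and Lee \cite{BL} had proved the CLT, and controls the rotation by the isotropic local law of Knowles and Yin \cite{KY}. Jung, Chung, and Lee \cite{JCL} interpolated between $M$ and $H$ instead. This reduces the problem to the CLT of Bai and Yao \cite{BY} for $H$, again by way of an isotropic estimate. Both deductions are short, but each starts from two substantial theorems. The recent extension to entrywise transformed matrices by Chan and Lee \cite{ChL} also takes an unspiked CLT as input. For $\lambda=0$ and i.i.d.\ entries, Koehler and Leung \cite{KL} have given a new proof through a polymer expansion of the characteristic polynomial.

In this paper, we obtain the isotropic estimate and the CLT together, from one application of Schur's formula. The proof has the following features:
\begin{itemize}
\item Full strength: It covers all spikes, all analytic test functions, and noise entries that are not identically distributed. It also allows $\lambda=1$ and unequal third moments.
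\item Few inputs: It uses the bound $\|H\|\le 2+o(1)$, a moment inequality for quadratic forms, and the martingale CLT. Even the semicircle law is not assumed.
\item One computation: The limiting mean and variance come from the same Riemann sum. There is no self-consistent equation, cumulant expansion, or counting of paths.
\end{itemize}

The idea is to follow the matrices
\begin{equation}\label{eq:A}
A_n(t)=\Big(1+\frac{n}{N}t^2\Big)I-tH^{(n)}\qquad(0\le n\le N,\ |t|<1),
\end{equation}
where $H^{(n)}$ is the upper left $n\times n$ corner of $H$. To first order, the average effect of a new row and column cancels the effect of adding $t^2/N$ to the diagonal. As a result $A_n^{-1}-I$ is nearly a martingale, and so is $\log|\det A_n|$ after a deterministic centering.

The ingredients have precedents. Applying the martingale CLT to successive factors of a determinant goes back to Girko \cite{Girko}. Martingales indexed by the rows also appear in \cite{BY}, but there the increments involve conditional expectations of the full resolvent, whereas ours are explicit functions of the rows already revealed. The moving parameter in \eqref{eq:A} is a discrete form of the method of characteristics, used for matrix diffusions by Huang and Landon \cite{HL} and by von Soosten and Warzel \cite{vSW}. See \cite{ST} for the Burgers equation associated with minors, and \cite{BSS} for a moving barrier under rank-one updates. The spike is handled by the usual rank-one determinant identity, as in \cite{BGN}. Our contribution is to combine these ideas in the recursion for \eqref{eq:A}.

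Section \ref{sec:prelim} contains the definitions and the three facts that we quote. Section \ref{sec:main} states the results on the test. Section \ref{sec:CLT} states and proves the general CLT, and Section \ref{sec:conclusion} discusses its scope. The constants for the test are computed in Appendix \ref{sec:compute}.

\subsubsection*{Notational remarks}

Throughout, $N$ is large, and $C$ is a constant that depends only on the test function and the moment bounds of the noise. The notation $X=O(Y)$ means $|X|\le CY$, with the operator norm in the case of matrices. We write $\|X\|_p=(\E|X|^p)^{1/p}$, and $\|X\|_{p,\Omega}=(\E[\mathbf 1_\Omega|X|^p])^{1/p}$ for a variable $X$ defined on an event $\Omega$. A term that tends to zero in probability is denoted by $o_{\p}(1)$. The semicircle measure on $[-2,2]$ is $\rho(\dd z)=(2\pi)^{-1}\sqrt{4-z^2}\,\dd z$.

\section{Preliminaries}\label{sec:prelim}

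We first fix the assumptions on the noise and the signal.

\begin{defn}[Wigner matrix]\label{defn:Wigner}
A real symmetric $N\times N$ random matrix $H$ is a Wigner matrix if its entries $H_{ij}$, $i\le j$, are independent and centered, and the following hold:
\begin{itemize}
\item There are constants $w_2,w_4$ such that $N\E H_{ii}^2=w_2$ for all $i$, and $N\E H_{ij}^2=1$, $N^2\E H_{ij}^4=w_4$ for $i<j$.
\item For each $p$, $\|\sqrt N H_{ij}\|_p$ is bounded uniformly in $N,i,j$.
\end{itemize}
\end{defn}

The second condition is the usual meaning of the finite moment assumption in \cite{CL}, and some uniformity is necessary. For example, if $H_{ii}$ takes each of the values $\pm1$ with probability $1/(2N)$ and is zero otherwise, then $\Tr H$ is an integer and cannot converge to $\caN(0,1)$.

\begin{defn}[Spiked Wigner matrix]
A spiked Wigner matrix is a matrix of the form \eqref{eq:model}, where $H$ is a Wigner matrix and $\|\bsx\|_2=1$.
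\end{defn}

We take $\bsx$ to be deterministic. All estimates are uniform in $\bsx$, so a random spike independent of $H$ is covered by conditioning.

We quote three classical facts. The first is the bound of F\"uredi and Koml\'os \cite{FK}; see \cite[Appendix G]{BGK} for the present moment assumptions.

\begin{lem}[Norm bound]\label{lem:norm}
If $H$ is a Wigner matrix and $\epsilon>0$, then $\p(\|H\|\le2+\epsilon)\to1$.
\end{lem}

For the second, put
\[
\bsh_n=(H_{1n},\dots,H_{n-1,n})^T,\qquad Q_n(B)=\bsh_n^TB\bsh_n-\frac1N\Tr B .
\]

\begin{lem}[Quadratic forms]\label{lem:quad}
For deterministic complex matrices $B=B^T$ and $B'=B'^T$, we have $\E Q_n(B)=0$ and
\begin{equation}\label{eq:quad}
\E[Q_n(B)Q_n(B')]=\frac1{N^2}\Big(2\Tr BB'+(w_4-3)\sum_iB_{ii}B'_{ii}\Big),\qquad
\|Q_n(B)\|_4\le\frac CN(\Tr BB^*)^{1/2}.
\end{equation}
\end{lem}

The identities follow by expanding, and the inequality is a case of \cite[Lemma B.26]{BS}. The third fact is \cite[Corollary 3.1]{HH} with a constant limiting variance.

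\begin{lem}[Martingale CLT]\label{lem:mclt}
For each $N$, let $Y_1,\dots,Y_N$ be real martingale differences for a filtration with conditional expectations $\E_n$. Suppose that $\sum_n\E_{n-1}Y_n^2$ converges in probability to a constant $V\ge0$ and that $\sum_n\E Y_n^4\to0$. Then $\sum_nY_n\Rightarrow\caN(0,V)$.
\end{lem}

\section{Main Results}\label{sec:main}

Fix $\omega\in(0,1)$, assume $w_2>0$ and $w_4>1$, and consider the hypotheses
\[
\bsH_0:\lambda=0,\qquad \bsH_1:\lambda=\omega .
\]
With $c_1=\sqrt\omega\,\big(\frac2{w_2}-1\big)$ and $c_2=\omega\big(\frac1{w_4-1}-\frac12\big)$, the statistic of Chung and Lee is
\begin{equation}\label{eq:L}
L_\omega=-\log\det\big((1+\omega)I-\sqrt\omega M\big)+\frac{\omega N}2+c_1\Tr M+c_2(\Tr M^2-N).
\end{equation}
We will see that $\|M\|\le2+o_{\p}(1)$. The statistics in this paper are therefore well defined with probability tending to one, and they may be given arbitrary values otherwise.

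\begin{thm}[{\cite[Theorem 3.1]{CL}}]\label{thm:main}
For any spike, $L_\omega\Rightarrow\caN(m_0,V_0)$ under $\bsH_0$ and $L_\omega\Rightarrow\caN(m_+,V_0)$ under $\bsH_1$, where
\begin{align*}
m_0&=-\frac12\log(1-\omega)+\Big(\frac{w_2-1}{w_4-1}-\frac12\Big)\omega+\frac{w_4-3}4\,\omega^2,\\
V_0&=-2\log(1-\omega)+\Big(\frac4{w_2}-2\Big)\omega+\Big(\frac2{w_4-1}-1\Big)\omega^2,
\end{align*}
and $m_+=m_0+V_0/2$.
\end{thm}

This is a special case of Theorem \ref{thm:CLT} below, as shown in Appendix \ref{sec:compute}. It determines the limiting error of the test.

\begin{thm}[{\cite[Theorem 3.2]{CL}}]
For the test that rejects $\bsH_0$ when $L_\omega>(m_0+m_+)/2$, the sum of the Type-I and Type-II errors tends to $\erfc\big(\frac14\sqrt{V_0/2}\big)$.
\end{thm}

\begin{proof}
The threshold lies at distance $V_0/4$ from both means. Each error thus tends to $\p(Z>\sqrt{V_0}/4)$ for a standard Gaussian $Z$, and $2\p(Z>a)=\erfc(a/\sqrt2)$.
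\end{proof}

\section{Central Limit Theorem}\label{sec:CLT}

The limit of a general LSS is expressed through the following coefficients.

\begin{defn}[Chebyshev coefficients]
Let $T_\ell$ be the polynomial with $T_\ell(\cos\alpha)=\cos\ell\alpha$. For $\ell\ge0$, set
\[
\tau_\ell=\tau_\ell(f)=\frac1\pi\int_{-2}^2T_\ell\Big(\frac z2\Big)\frac{f(z)}{\sqrt{4-z^2}}\,\dd z=\frac1\pi\int_0^\pi f(2\cos\alpha)\cos\ell\alpha\,\dd\alpha .
\]
\end{defn}

\begin{thm}[{\cite[Theorem 7.2]{CL}} for $\lambda<1$]\label{thm:CLT}
Let $M$ be a spiked Wigner matrix with $0\le\lambda\le1$, and let $f$ be real analytic on an open interval containing $[-2,2]$. Then
\[
\sum_{i=1}^Nf(\mu_i)-N\int f\,\dd\rho\ \Rightarrow\ \caN(m_M(f),V_M(f)),
\]
where
\begin{align*}
m_M(f)&=\frac{f(2)+f(-2)}4-\frac{\tau_0}2+(w_2-2)\tau_2+(w_4-3)\tau_4+\sum_{\ell\ge1}\lambda^{\ell/2}\tau_\ell,\\
V_M(f)&=(w_2-2)\tau_1^2+2(w_4-3)\tau_2^2+2\sum_{\ell\ge1}\ell\tau_\ell^2 .
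\end{align*}
\end{thm}

We first write the LSS as an integral of log-determinants. We then derive the recursion for \eqref{eq:A}, sum it for the resolvent and for the determinant, and finally add the spike.

\subsection{Reduction to log-determinants}

Choose $r\in(0,1)$ so close to $1$ that $f(\zeta+\zeta^{-1})$ is holomorphic near the annulus $r\le|\zeta|\le r^{-1}$. Its Laurent series is
\begin{equation}\label{eq:Laurent}
f(\zeta+\zeta^{-1})=\tau_0+\sum_{\ell\ge1}\tau_\ell(\zeta^\ell+\zeta^{-\ell}),
\end{equation}
and $\sum_\ell\ell|\tau_\ell|r^{-\ell}<\infty$. Define a finite signed measure on the circle $t=re^{\ii\alpha}$, $|\alpha|\le\pi$, by $\dd\nu=\pi^{-1}\sum_{\ell\ge1}\ell\tau_\ell r^{-\ell}\cos\ell\alpha\,\dd\alpha$. It is invariant under complex conjugation, and
\begin{equation}\label{eq:nu}
\int t^\ell\,\dd\nu(t)=\ell\tau_\ell\qquad(\ell\ge0).
\end{equation}

A real number $z$ with $|z|<r+r^{-1}$ can be written as $\zeta+\zeta^{-1}$ with $r<|\zeta|<r^{-1}$. Since $1+t^2-tz=(1-t\zeta)(1-t\zeta^{-1})$,
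\begin{equation}\label{eq:log}
-\log|1+t^2-tz|=\re\sum_{\ell\ge1}\frac{t^\ell}\ell(\zeta^\ell+\zeta^{-\ell})\qquad(|t|\le r).
\end{equation}
By \eqref{eq:Laurent} and \eqref{eq:nu}, the $\nu$-integral of \eqref{eq:log} is $f(z)-\tau_0$. The substitution $z=2\cos\alpha$ gives $\int f\,\dd\rho=\tau_0-\tau_2$. Hence, with
\[
D_M(t)=-\log\big|\det\big((1+t^2)I-tM\big)\big|+\frac N2\re t^2,
\]
we have
\begin{equation}\label{eq:reduction}
\sum_if(\mu_i)-N\int f\,\dd\rho=\int D_M\,\dd\nu\qquad\text{whenever }\|M\|<r+r^{-1}.
\end{equation}

\subsection{Adding one row and column}

Let $r_1=(1+r)/2$ and $\epsilon=(1-r_1)^2/3$. From now on $t$ is complex with $|t|\le r_1$. Define
\[
\Omega_n=\big\{\|H^{(n)}\|\le2\sqrt{n/N}+\epsilon\big\},\qquad\Omega=\bigcap_{n\le N}\Omega_n .
\]
Then $\p(\Omega)\to1$. To see this, fix an integer $J\ge16/\epsilon^2$ and apply Lemma \ref{lem:norm} to $J$ rescaled corners. With probability tending to one, $\|H^{(\lfloor jN/J\rfloor)}\|\le2\sqrt{j/J}+\epsilon/2$ for $j=1,\dots,J$. This implies $\Omega$, because $\|H^{(n)}\|$ is nondecreasing in $n$ and $2/\sqrt J\le\epsilon/2$. We write
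\[
X\approx Y\qquad\text{if}\qquad\|X-Y\|_{1,\Omega}\le CN^{-1/2}.
\]

Put $s=n/N$. On $\Omega_n$, each eigenvalue of $H^{(n)}$ is within $\epsilon$ of a number $2\sqrt s\cos\alpha$, and
\[
|1+st^2-2t\sqrt s\cos\alpha|=|1-t\sqrt s\,e^{\ii\alpha}|\,|1-t\sqrt s\,e^{-\ii\alpha}|\ge3\epsilon .
\]
The eigenvalues of the normal matrix $A_n=A_n(t)$ in \eqref{eq:A} therefore have modulus at least $2\epsilon$ on $\Omega_n$. It follows that the complex symmetric matrices
\[
R_n=\mathbf 1_{\Omega_n}A_n^{-1},\qquad G_n=\mathbf 1_{\Omega_{n-1}}\Big(A_{n-1}+\frac{t^2}NI\Big)^{-1},
\]
which are zero off the indicated events, have norm at most $1/\epsilon$. (An empty matrix has norm $0$, trace $0$, and determinant $1$.)

Let $\E_n$ denote expectation conditional on $H^{(n)}$. The matrix $G_n$ is a function of $H^{(n-1)}$, so it is independent of $\bsh_n$ and $H_{nn}$. Set
\[
\xi_n=tH_{nn}+t^2Q_n(G_n),\qquad\delta_n=\frac{\Tr G_n-n}N,\qquad u_n=\xi_n+t^2\delta_n,\qquad
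\bsv_n=\begin{pmatrix}tG_n\bsh_n\\1\end{pmatrix}.
\]
These variables are defined on the whole probability space, and we never condition on $\Omega$. By Lemma \ref{lem:quad} and the bound on $G_n$,
\begin{equation}\label{eq:basic}
\E_{n-1}\xi_n=0,\qquad\|\xi_n\|_4\le CN^{-1/2},\qquad|\delta_n|\le C .
\end{equation}

On $\Omega$, we have $A_{n-1}=G_n^{-1}(I-t^2G_n/N)$, and hence
\begin{equation}\label{eq:shift}
R_{n-1}=G_n+\frac{t^2}NG_n^2+O(N^{-2}).
\end{equation}
Also, $G_n^{-1}$ is the upper left block of $A_n$, and its Schur complement is
\[
1+st^2-tH_{nn}-t^2\bsh_n^TG_n\bsh_n=1-u_n .
\]
Schur's formula thus gives, on $\Omega$,
\begin{equation}\label{eq:Schur}
\frac{\det A_n}{\det A_{n-1}}=\frac{1-u_n}{\det(I-t^2G_n/N)},\qquad R_n=(G_n\oplus0)+\frac{\bsv_n\bsv_n^T}{1-u_n}.
\end{equation}
In particular, $|1-u_n|^{-1}=|(R_n)_{nn}|\le1/\epsilon$ on $\Omega$.

Now observe that $\E_{n-1}[\bsv_n\bsv_n^T]=(t^2G_n^2/N)\oplus1$, and that the first block is exactly the correction in \eqref{eq:shift}. Therefore, on $\Omega$,
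\begin{equation}\label{eq:key}
(R_n-I)-\big((R_{n-1}-I)\oplus0\big)=\frac{\bsv_n\bsv_n^T}{1-u_n}-\E_{n-1}[\bsv_n\bsv_n^T]+O(N^{-2}).
\end{equation}

\subsection{The resolvent}

\begin{lem}\label{lem:resolvent}
Uniformly in $n\le N$, $|t|\le r_1$, and deterministic unit vectors $\bsy\in\R^n$,
\[
\|\delta_n\|_{2,\Omega}\le CN^{-1},\qquad\bsy^TR_n\bsy\approx1 .
\]
\end{lem}

\begin{proof}
We first take the trace of \eqref{eq:key}. Write $\bsv_k^T\bsv_k=p_k+d_k$, where $p_k=1+t^2\Tr G_k^2/N$ is bounded and $d_k=t^2Q_k(G_k^2)$ satisfies $\|d_k\|_4\le CN^{-1/2}$. On $\Omega$, we have $(1-u_k)^{-1}=1+O(|u_k|)$, and $\delta_k$ is bounded, so
\[
\frac{p_k+d_k}{1-u_k}-p_k=\frac{d_k+p_ku_k}{1-u_k}=d_k+p_k\xi_k+O\big(|\delta_k|+|\xi_k|^2+|d_k|^2\big).
\]
The terms $d_k+p_k\xi_k$ are martingale differences with $L^2$ norm $O(N^{-1/2})$. By orthogonality, their partial sums are bounded in $L^2$. The terms $|\xi_k|^2+|d_k|^2$ have $L^2$ norm $O(N^{-1})$, and the error in \eqref{eq:key} has trace $O(N^{-1})$. Since $N\delta_n=\Tr(R_{n-1}-I)+O(1)$ by \eqref{eq:shift}, summing over $k<n$ yields
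\[
N\|\delta_n\|_{2,\Omega}\le C+C\sum_{k<n}\|\delta_k\|_{2,\Omega}.
\]
By induction, $N\|\delta_n\|_{2,\Omega}\le C(1+C/N)^{n-1}\le Ce^C$. This is the first claim. Together with \eqref{eq:basic}, it gives $\|u_k\|_{2,\Omega}\le CN^{-1/2}$.

Next, evaluate the quadratic form of \eqref{eq:key} at step $k$ on $(y_1,\dots,y_k)^T$. Put $\bsb_k=tG_k(y_1,\dots,y_{k-1})^T$ and $q_k=(y_k+\bsb_k^T\bsh_k)^2$. Summing over $k\le n$, we get on $\Omega$
\begin{equation}\label{eq:iso}
\bsy^TR_n\bsy-1=\sum_{k\le n}(q_k-\E_{k-1}q_k)+\sum_{k\le n}\frac{q_ku_k}{1-u_k}+O(N^{-1}).
\end{equation}
The vectors $\bsb_k$ are bounded, so $\E_{k-1}q_k=y_k^2+O(N^{-1})$. Moreover, $q_k-\E_{k-1}q_k=2y_k\bsb_k^T\bsh_k+Q_k(\bsb_k\bsb_k^T)$. Lemma \ref{lem:quad} now gives
\[
\|q_k-\E_{k-1}q_k\|_2^2\le\frac CN\Big(y_k^2+\frac1N\Big),\qquad\|q_k\|_2\le C\Big(y_k^2+\frac1N\Big).
\]
Since $\sum_k(y_k^2+N^{-1})\le2$, the first sum in \eqref{eq:iso} is $\approx0$ by orthogonality, and the second is $\approx0$ by the Cauchy--Schwarz inequality.
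\end{proof}

On $\Omega$, the functions $t\delta_n(t)$ and $\bsx^TR_N(t)\bsx-1$ are holomorphic near the disk $|t|\le r_1$. Cauchy's formula bounds such a function and its derivative on $|t|\le r$ by $C$ times its mean modulus on $|t|=r_1$. Lemma \ref{lem:resolvent} therefore implies
\begin{equation}\label{eq:uniform}
\sup_{|t|\le r}\Big|\frac{\dd}{\dd t}\big(t\delta_n(t)\big)\Big|\approx0,\qquad\sup_{|t|\le r}\big|\bsx^TR_N(t)\bsx-1\big|\approx0 .
\end{equation}

\subsection{The determinant}

\begin{lem}\label{lem:det}
Let $K(a)=(w_2-2)a+\frac12(w_4-3)a^2-2\log(1-a)$. Uniformly in $|t|,|t'|\le r$,
\begin{gather}
\sum_{n=1}^N\E_{n-1}[\xi_n(t)\xi_n(t')]\approx K(tt'),\label{eq:cov}\\
D_H(t)\approx\re\Big(\sum_{n=1}^N\xi_n(t)+\frac12K(t^2)+\frac12\log(1-t^2)\Big).\label{eq:det}
\end{gather}
\end{lem}

\begin{proof}
Write $a=tt'$, $s=n/N$, $G_n=G_n(t)$, and $G_n'=G_n(t')$. By Lemma \ref{lem:quad},
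\begin{equation}\label{eq:onestep}
\E_{n-1}[\xi_n(t)\xi_n(t')]=\frac{w_2a}N+\frac{a^2}{N^2}\Big(2\Tr G_nG_n'+(w_4-3)\sum_{i<n}(G_n)_{ii}(G_n')_{ii}\Big).
\end{equation}
By \eqref{eq:shift} and Lemma \ref{lem:resolvent}, the bounded variables $(G_n)_{ii}$ and $(G_n')_{ii}$ are $\approx1$, and so is their product. Thus $N^{-2}\sum_n\sum_{i<n}(G_n)_{ii}(G_n')_{ii}\approx\frac12$.

For the trace, note that $G_n^{-1}=(1+st^2)I-tH^{(n-1)}$ on $\Omega$, so that
\[
t'G_n^{-1}-t(G_n')^{-1}=(t'-t)(1-sa)I .
\]
Multiplying by $G_nG_n'$, taking the trace, and using \eqref{eq:uniform}, we get
\[
\frac1N\Tr G_nG_n'=\frac1{1-sa}\Big(s+\frac{t'\delta_n(t')-t\delta_n(t)}{t'-t}\Big)\approx\frac s{1-sa},
\]
where the quotient is read as a derivative if $t=t'$. The average over $n$ is a Riemann sum:
\begin{equation}\label{eq:Riemann}
\frac{a^2}{N^2}\sum_{n=1}^N\Tr G_nG_n'\approx\int_0^1\frac{a^2s}{1-sa}\,\dd s=-\log(1-a)-a .
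\end{equation}
Summing \eqref{eq:onestep} over $n$ now proves \eqref{eq:cov}.

For \eqref{eq:det}, we use the expansion
\[
-\log|1-u|=\re\Big(u+\frac{u^2}2\Big)+O(|u|^3)\qquad(|1-u|\ge\epsilon).
\]
This is Taylor's formula if $|u|\le\frac12$, and otherwise every term is $O(|u|^3)$. Apply it to $u_n$ and to the eigenvalues of $t^2G_n/N$ in \eqref{eq:Schur}. Since $u_n-t^2\Tr G_n/N=\xi_n-nt^2/N$, we obtain on $\Omega$
\[
-\log\Big|\frac{\det A_n}{\det A_{n-1}}\Big|=\re\Big(\xi_n-\frac{nt^2}N+\frac{\xi_n^2}2-\frac{t^4}{2N^2}\Tr G_n^2\Big)+O\big(|\xi_n|^3+|\xi_n\delta_n|+|\delta_n|^2+N^{-2}\big).
\]
By \eqref{eq:basic} and Lemma \ref{lem:resolvent}, the error is $O(N^{-3/2})$ in the norm $\|\cdot\|_{1,\Omega}$. The martingale differences $\xi_n^2-\E_{n-1}\xi_n^2$ have $L^2$ norm $O(N^{-1})$, so \eqref{eq:cov} gives $\sum_n\xi_n^2\approx K(t^2)$. Summing over $n$ and using \eqref{eq:Riemann} with $t'=t$, we find
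\[
-\log|\det A_N|\approx\re\Big(\sum_n\xi_n-\frac{N+1}2t^2+\frac12K(t^2)+\frac12\log(1-t^2)+\frac{t^2}2\Big).
\]
As $A_N=(1+t^2)I-tH$, this is \eqref{eq:det}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:CLT}}

On $\Omega$, the rank-one determinant identity gives
\[
\det\big((1+t^2)I-tM\big)=\det A_N(t)\cdot\big(1-\sqrt\lambda\,t\,\bsx^TR_N(t)\bsx\big).
\]
By \eqref{eq:uniform}, the last factor converges in probability to $1-\sqrt\lambda\,t$, uniformly on $|t|\le r$. This limit has modulus at least $1-r$. With probability tending to one, the left-hand side therefore has no zero in the disk $|t|\le r$. In that case $\|M\|<r+r^{-1}$, since an eigenvalue of modulus at least $r+r^{-1}$ equals $t+t^{-1}$ for some real $t$ in the disk and would produce a zero. (Since $r$ can be taken arbitrarily close to $1$, this also shows $\|M\|\le2+o_{\p}(1)$.)

Hence \eqref{eq:reduction} applies, and $D_M(t)=D_H(t)-\log|1-\sqrt\lambda\,t|+o_{\p}(1)$ uniformly on $|t|=r$. Integrating \eqref{eq:det} against $\nu$, we obtain
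\begin{equation}\label{eq:final}
\sum_if(\mu_i)-N\int f\,\dd\rho=\sum_{n=1}^NY_n+\int\beta\,\dd\nu+o_{\p}(1),
\end{equation}
where
\[
Y_n=\int\xi_n\,\dd\nu,\qquad\beta(t)=\frac{w_2-2}2t^2+\frac{w_4-3}4t^4-\frac12\log(1-t^2)-\log(1-\sqrt\lambda\,t).
\]
The real parts have been dropped because $\xi_n$ and $\beta$ commute with complex conjugation and $\nu$ is invariant under it.

By \eqref{eq:nu},
\[
\int\beta\,\dd\nu=(w_2-2)\tau_2+(w_4-3)\tau_4+\sum_{k\ge1}\tau_{2k}+\sum_{\ell\ge1}\lambda^{\ell/2}\tau_\ell .
\]
This equals $m_M(f)$, since \eqref{eq:Laurent} at $\zeta=\pm1$ gives $\sum_{k\ge1}\tau_{2k}=\frac14(f(2)+f(-2))-\frac12\tau_0$.

Finally, the $Y_n$ are real martingale differences, and $\sum_n\E Y_n^4\le C/N$ by \eqref{eq:basic}. By \eqref{eq:cov} and \eqref{eq:nu},
\[
\sum_n\E_{n-1}Y_n^2\approx\iint K(tt')\,\dd\nu(t)\,\dd\nu(t')=(w_2-2)\tau_1^2+\frac{w_4-3}2(2\tau_2)^2+2\sum_{\ell\ge1}\frac{(\ell\tau_\ell)^2}\ell=V_M(f).
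\]
Since $\p(\Omega)\to1$, Lemma \ref{lem:mclt} yields $\sum_nY_n\Rightarrow\caN(0,V_M(f))$. The theorem follows from \eqref{eq:final}. \qed

\section{Conclusion and Future Works}\label{sec:conclusion}

We have derived the CLT of Chung and Lee, and with it the limiting error of their test, from the two identities \eqref{eq:Schur}. The spike enters only through the estimate $\bsx^TR_N\bsx\approx1$, whose proof uses nothing about $\bsx$ except $\sum_kx_k^2=1$. The martingale in \eqref{eq:final} does not involve the spike at all, which explains why the signal shifts the mean and leaves the variance unchanged.

We have not treated the companion results of \cite{CL} on complex matrices and on entrywise transformed data. In the transformed model, the variances of the entries depend weakly on the spike, which adds a drift to \eqref{eq:key}. It would be interesting to see whether the same recursion reaches the general setting of \cite{ChL}.

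\appendix

\section{Computation of the test statistic}\label{sec:compute}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let
\[
\phi_\omega(z)=-\log(1+\omega-\sqrt\omega\,z)+c_1z+c_2z^2 .
\]
This function is analytic for $z<\omega^{1/2}+\omega^{-1/2}$, and hence near $[-2,2]$. Take $t=\sqrt\omega$ and $|\zeta|=1$ in the expansion \eqref{eq:log}, and use $z^2=2+\zeta^2+\zeta^{-2}$. The coefficients of $\phi_\omega$ are then
\[
\tau_0=2c_2,\qquad\tau_1=\sqrt\omega+c_1=\frac{2\sqrt\omega}{w_2},\qquad\tau_2=\frac\omega2+c_2=\frac\omega{w_4-1},\qquad\tau_\ell=\frac{\omega^{\ell/2}}\ell\quad(\ell\ge3).
\]
In particular $\int\phi_\omega\,\dd\rho=\tau_0-\tau_2=c_2-\omega/2$, so \eqref{eq:L} reads $L_\omega=\sum_i\phi_\omega(\mu_i)-N\int\phi_\omega\,\dd\rho$, and Theorem \ref{thm:CLT} applies.

For $\lambda=0$, the limiting mean is
\[
\sum_{k\ge1}\tau_{2k}+(w_2-2)\tau_2+(w_4-3)\tau_4=-\frac12\log(1-\omega)+c_2+\frac{(w_2-2)\omega}{w_4-1}+\frac{w_4-3}4\omega^2=m_0 .
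\]
Under either hypothesis, the limiting variance is
\[
w_2\tau_1^2+2(w_4-1)\tau_2^2+2\sum_{\ell\ge3}\ell\tau_\ell^2=\frac{4\omega}{w_2}+\frac{2\omega^2}{w_4-1}+2\sum_{\ell\ge3}\frac{\omega^\ell}\ell=V_0 .
\]
For $\lambda=\omega$, the mean increases by
\[
\sum_{\ell\ge1}\omega^{\ell/2}\tau_\ell=\frac{2\omega}{w_2}+\frac{\omega^2}{w_4-1}+\sum_{\ell\ge3}\frac{\omega^\ell}\ell=\frac{V_0}2 .\qedhere
\]
\end{proof}

\end{document}
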